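# Deeply Nested Monte Carlo Methods: Exact Sampling without Decay of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that nesting Monte Carlo samplers to logarithmic depth removes the curse of dimensionality for lattice models, under a condition that requires no decay of correlations. Suppose that adding a block of factors of side $r$ raises the probability of any event outside a proportionally larger block by at most a factor $K_r$. After a randomised pilot phase, our method samples exactly from a model with $V$ factors and estimates its normalising constant without bias. The expected cost is $O(V^{2+\eta})(\prod_r K_r)^{O(1)}$, where $r$ ranges over powers of two and $\eta>0$ is arbitrary. Any uniform bound on $K_r$, however large, therefore gives polynomial cost, in every fixed lattice dimension and for general state spaces. We verify such a bound for weakly interacting models, for frustrated and hidden models at critical coupling, and for a multimodal model on which Gibbs sampling is exponentially slow.

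**Keywords:** high-dimensional inference, nested Monte Carlo, proper weighting, exact sampling, Markov random fields

## 1 Introduction

Inference in spatial and spatio-temporal models requires samples from distributions of the form

$$\bar\pi(dx)=\frac1Z\prod_u\psi_u(x)\prod_v\lambda_v(dx_v),\tag{1}$$

together with estimates of the normalising constant $Z$. We consider problems in which

(i) the variables $x_v$ are indexed by a large box in $\mathbb Z^D$, one axis of which may be time, and

(ii) each factor $\psi_u$ is local, although the dependence that the factors create may have unlimited range.

Naesseth, Lindsten and Schön (2015) introduced nested sequential Monte Carlo (NSMC) for such models. Their samplers both consume and produce *properly weighted* samples, and can therefore be nested to any depth. They used one level per lattice axis, so as to imitate a fully adapted particle filter. The variance of that filter is itself generally exponential in the dimension, and NSMC inherits this growth (Naesseth et al., 2016, Remark 5). This leaves open whether nesting can give polynomial cost for strongly dependent models.

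We show that it can, by using one level per *length scale*. Each sampler is paired with a reverse routine. To add a block of factors, a sampler first dismantles a neighbourhood of the block by running the level below it backward. It then rebuilds that neighbourhood repeatedly. This resets its acceptance rate to a value determined by the model, however poor the rates of the inner samplers are. When the $K_r$ are bounded, each of the logarithmically many levels multiplies the cost by only a constant.

Section 2 states our condition. Section 3 constructs a single level, and Section 4 gives the full method and the main result, Theorem 4. Earlier work is discussed in Section 5, once the construction is available for comparison. Section 6 verifies the condition in four classes of models, and Section 7 concludes. Proofs are in the appendix.

## 2 Background and Inference Strategy

### 2.1 Lattice Models

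Let $L$ be a power of two. Each vertex $v\in\{0,\dots,L\}^D$ carries a variable in a standard Borel space with a probability measure $\lambda_v$. Put $\lambda=\bigotimes_v\lambda_v$. Let $\Lambda$ be the set of the $V=L^D$ unit cubes, or *cells*, of $[0,L]^D$. The factor of a cell $u$ depends on the variables at its corners and satisfies

$$1/b\le\psi_u\le1.$$

Longer finite ranges reduce to this case by grouping variables. For $A\subseteq\Lambda$, define the *submodel*

$$\psi_A=\prod_{u\in A}\psi_u,\qquad \pi_A=\psi_A\lambda,\qquad Z_A=\pi_A(1),\qquad\bar\pi_A=\pi_A/Z_A.$$

Thus $\pi_\emptyset=\lambda$ and $\bar\pi_\Lambda=\bar\pi$. All submodels have the same null sets. We charge unit cost for drawing from a $\lambda_v$, evaluating a factor, copying a variable, drawing a uniform number, or performing an elementary numerical operation.

For $r$ a power of two, the *$r$-blocks* are the $(L/r)^D$ cubes of side $r$ that tile $[0,L]^D$. An *$r$-step* is a pair $(A,Q)$, where $A$ is a possibly empty union of $r$-blocks and $Q$ is an $r$-block not in $A$.

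We write $Q^{+t}$ for the closed cube obtained by extending $Q$ by $t$ on every side, and $H^\circ$ for the interior of a cube $H$. The cells of $A$ contained in $H$ form $A\cap H$, and the others form $A\setminus H$.

### 2.2 Adapting the Proposal on a Window

Fix an integer $\kappa\ge1$. The *window* of an $r$-step is $W=Q^{+\kappa r}$. An ideal sampler would pass from $\pi_A$ to $\pi_{A\cup Q}$ by redrawing all variables in $W^\circ$ from their new conditional distribution. Its weight would be

$$h_{A,Q}=\mathbb E_{\bar\pi_A}\big[\psi_Q\mid x_v,\ v\notin W^\circ\big].$$

This is the analogue of the fully adapted resampling weight. Its mean is $Z_{A\cup Q}/Z_A$, and it depends on $A$ only through $A\cap W$. Let $h^*_{A,Q}$ be its essential supremum. Set $K_1=b$.

**(A1)** Numbers $K_r\ge1$ are given, for $r=2,4,\dots,L$, such that every $r$-step satisfies
$$h^*_{A,Q}\le K_r\,Z_{A\cup Q}/Z_A.$$

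Equivalently, $\bar\pi_{A\cup Q}(\mathcal E)\le K_r\,\bar\pi_A(\mathcal E)$ for every event $\mathcal E$ determined by the variables outside $W^\circ$.

The condition always holds with $K_r=b^{r^D}$. The case of interest is that in which $K_r$ stays bounded, and it need not be close to one. The inequality is also one-sided: adding $Q$ may make a distant event arbitrarily unlikely. This is what permits long-range order.

Neither the ideal proposal nor its weight is available. Nor can we simply recurse on the window, which is larger than $Q$ and carries boundary values. We will build a substitute from samplers that add much smaller blocks to unconditioned submodels.

## 3 Proper Weighting and Nested Rejection Sampling

### 3.1 Moves

A pair $(X,\widehat Z)$ is properly weighted for a measure $\pi$ if $\widehat Z\ge0$ and $\mathbb E[\widehat Zf(X)]=\pi(f)$ for all $f\ge0$. We use a two-way version of this property. As in NSMC, samplers are presented as objects.

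**Definition 1 (Move).** Let $A\subseteq A'$. A *move* from $A$ to $A'$ consists of a known constant $c>0$ and two randomised routines acting on configurations.

- $\mathsf{Forward}$ has output kernel $F$ and may reject its input.
- $\mathsf{Backward}$ has output kernel $B$ and never rejects.

They must satisfy

$$c\,\pi_A(dx)F(x,dx')=\pi_{A'}(dx')B(x',dx).\tag{2}$$

Their expected costs $t_F$ and $t_B$, on inputs from $\bar\pi_A$ and $\bar\pi_{A'}$ respectively, must be finite. The move is *supported in* a set if both routines read and write only variables at vertices in that set.

Suppose $(X,\widehat Z)$ is properly weighted for $\pi_A$. By (2), the output of $\mathsf{Forward}(X)$ is properly weighted for $\pi_{A'}$ if it is given weight $c\widehat Z$ on acceptance and weight zero on rejection. The *acceptance rate* and the *cost* of the move are

$$p=\frac{Z_{A'}}{cZ_A},\qquad T=t_F+p\,t_B.$$

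Consecutive moves can be *chained*. The forward routines run in order until one rejects, and the backward routines run in reverse order.

**Lemma 2.** A chain of moves is a move, with $c=\prod_ic_i$, $p=\prod_ip_i$ and $T\le\sum_iT_i$.

*Proof.* See Appendix A.1.

### 3.2 Modularity of Moves

The acceptance rate of a chain decays exponentially with its length. We now restore it.

Fix a step $(A,Q)$ with window $W$, and a cube $H\supseteq W$ with integer corners. Put $A_0=A\setminus H$. No factor of $A_0$ involves a variable in $H^\circ$. Redrawing those variables from their $\lambda_v$, in both directions, is therefore a move from $A_0$ to itself with $c=1$. We call it the *refresh*.

Suppose that we have two moves:

- $\mathsf P$, from $A_0$ to $A$, is a chain consisting of the refresh, then moves supported in $H^\circ$, then moves supported outside $W^\circ$.
- $\mathsf R$, from $A$ to $A\cup Q$, is supported in $W^\circ$.

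We also need a *linear Bernoulli factory* (Huber, 2016, Theorem 1). Given $\alpha>1$, $\gamma\in(0,1)$ and a coin of unknown bias $\theta$ with $\alpha\theta\le1-\gamma$, it produces a coin of bias exactly $\alpha\theta$. It uses at most $9.5\alpha/\gamma$ flips on average, with constant extra work per flip. For $\alpha\le1$, one flip and independent thinning suffice.

> **Algorithm 1: Nested move with constant $c$**
>
> $\mathsf{Rebuild}(z)$: Run $\mathsf{P.Forward}(z)$ independently until it accepts, and return its output.
>
> $\mathsf{Trial}(z)$: Run $\mathsf{R.Forward}(\mathsf{Rebuild}(z))$.
>
> $\mathsf{Forward}(x)$:
> 1. Set $z=\mathsf{P.Backward}(x)$.
> 2. Apply the factory with $\alpha=c_{\mathsf R}/c$ to the coin "$\mathsf{Trial}(z)$ accepts". Reject if the result is tails.
> 3. Run fresh copies of $\mathsf{Trial}(z)$ until one accepts, and return its output.
>
> $\mathsf{Backward}(x')$:
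> 1. Set $z=\mathsf{P.Backward}(\mathsf{R.Backward}(x'))$.
> 2. Return $\mathsf{Rebuild}(z)$.

Each run of $\mathsf{P.Forward}$ works on a copy of the variables in the supports of $\mathsf P$ and $\mathsf R$. We charge this copying, and the factory's arithmetic, to the refresh.

**Theorem 3.** Let $0<\varepsilon\le1$ and $c\ge e^\varepsilon h^*_{A,Q}$. Then Algorithm 1 is a move from $A$ to $A\cup Q$ with constant $c$. It is supported in the union of the supports of $\mathsf P$ and $\mathsf R$, and

$$T\le\frac{22\,(T_{\mathsf P}+T_{\mathsf R})}{\varepsilon\,p_{\mathsf P}\,p_{\mathsf R}}.$$

*Proof.* See Appendix A.1.

The new acceptance rate is $Z_{A\cup Q}/(cZ_A)$. The inner rates $p_{\mathsf P}$ and $p_{\mathsf R}$ affect only the cost, so losses in acceptance do not compound from one level to the next.

## 4 Nesting to Logarithmic Depth

### 4.1 The Sampler

Choose a power of two $\rho\ge2\kappa+5$, and set

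$$r_k=\rho^k,\qquad n=\big((2\kappa+3)\rho\big)^D,\qquad\varepsilon=1/n.$$

Let $m$ be the largest integer with $r_m\le L$. For a failure probability $\delta\in(0,1/2]$, put $\delta'=\delta/(3(2n)^{m+1})$.

It remains to find the constants $c$. Since $h^*_{A,Q}$ depends only on the window, a local pilot run is enough.

> **Algorithm 2: Constructor of a level-$k$ move for an $r_k$-step $(A,Q)$**
>
> If $k=0$, set $c=1$. Let $\mathsf{Forward}$ accept $x$ unchanged with probability $\psi_Q(x)$, and let $\mathsf{Backward}$ be the identity.
>
> Otherwise put $r=r_k$, $s=r_{k-1}$ and $H=Q^{+(\kappa+1)r}$. In steps 1–3, each $s$-block is added by a recursively constructed level-$(k-1)$ move.
>
> 1. Let $\mathsf P$ be the refresh followed by a chain that adds the $s$-blocks of $A\cap H$ to $A\setminus H$. The blocks $S$ with $S^{+(\kappa+2)s}\subset H^\circ$ come first.
> 2. Let $\mathsf R$ be a chain that adds the $s$-blocks of $Q$ to $A$.
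> 3. Construct a chain from $\emptyset$ to $A\cap W$, followed by a chain from $A\cap W$ to $(A\cap W)\cup Q$. Let $c'$ be the constant of the second part.
> 4. Run this forward $M=\lceil1000\,n^2K_s^{2n}\log(4/\delta')\rceil$ times, drawing the variables in its support from $\lambda$. Let $N_1$ runs survive the first part and $N_2$ survive both. Abort if $N_2=0$.
> 5. Return Algorithm 1 with $c=e^{2\varepsilon}K_r\,c'N_2/N_1$.

The *pilot phase* constructs a chain of level-$m$ moves from $\emptyset$ to $\Lambda$. It restarts after an abort or on reaching the time limit given in Appendix A.2. The resulting object has two methods.

- $\mathsf{Simulate}$ runs the chain forward on fresh draws from $\lambda$ until it accepts, and returns the output.
- $\mathsf{GetZ}$ makes $\lceil e^3K_{r_m}^{2n}\rceil$ such runs, and returns the fraction accepted times the constant of the chain.

**Theorem 4.** Fix $D$, $\kappa$ and $\eta>0$. There are $\rho$ and $C$, depending only on these, such that the following holds for every model satisfying (A1). Let

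$$\mathcal T=C\,V^{2+\eta}\prod_{j=0}^{\log_2L}K_{2^j}^{\,C}.$$

The pilot phase has expected cost at most $\mathcal T\log(V/\delta)$. With probability at least $1-\delta$, it produces an object for which

1. $\mathsf{Simulate}$ returns a sample with distribution exactly $\bar\pi$;
2. $\mathsf{GetZ}$ returns $\widehat Z\ge0$ with $\mathbb E\widehat Z=Z$ and $\operatorname{Var}\widehat Z\le Z^2$;
3. all calls are independent, and each has expected cost at most $\mathcal T$.

*Proof.* See Appendix A.2.

If $\sup_rK_r<\infty$, the cost is polynomial in $V$. If $K_r\to1$, however slowly, it is $O(V^{2+\eta})$ for every $\eta>0$. If $K_r$ grows polynomially in $r$, the cost is quasi-polynomial.

### 4.2 Sharpness

**Proposition 5.**

(a) If an $r$-step admits a move supported in $W^\circ$ with acceptance rate $p$, at any cost, then it satisfies the inequality in (A1) with $K_r=1/p$.

(b) Any algorithm that accesses the factors only by evaluation, and estimates $Z$ within a factor of two with probability $3/4$, needs $\Omega(V^2)$ evaluations in the worst case. This holds even for models with $b=2$ and $K_r=1$ for all $r\ge2$.

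*Proof.* See Appendix A.3.

Part (a) shows that bounded $K_r$ is necessary for local moves with acceptance rates bounded below to exist at all scales. By Theorem 4, the mere existence of such moves therefore implies polynomial-time inference. Part (b) shows that the exponent $2$ cannot be lowered for estimating $Z$.

## 5 Practicalities and Related Work

After a successful pilot phase, $\mathsf{Simulate}$ and $\mathsf{GetZ}$ give a properly weighted pair, so the object can serve as a proposal class in NSMC. Suppose that the smoothing distribution of a spatio-temporal model with $d$ components and $t$ time steps has the form (1), after padding to a cube with unit factors. Bounded $K_r$ then gives exact smoothing and filtering samples at cost polynomial in $d$ and $t$.

The result concerns complexity, and we do not propose the algorithm for practical use as it stands. The constant $C$ is very large, upper bounds on the $K_r$ must be supplied, and the method is not recursive in time. The bounds on the factors exclude untruncated Gaussian interactions.

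Among particle methods, the block filter of Rebeschini and van Handel (2015) has dimension-free local error for weak interactions, but it is biased. The space-time filter of Beskos et al. (2017) is consistent, with polynomial cost proved for special model structures. Divide-and-conquer SMC (Lindsten et al., 2017) also works through a hierarchy of submodels, which it merges without dismantling them.

General exact samplers for lattice models have relied on decay of correlations. Feng et al. (2022) and Anand and Jerrum (2022) obtain linear time for finite state spaces under strong spatial mixing. Anand and Jerrum (2026) treat weak spatial mixing in the plane. These methods are much faster than ours where they apply, but exponential mixing fails at critical points and under long-range order.

In those regimes the known results use the structure of particular models. Examples are the Ising algorithm of Jerrum and Sinclair (1993), the contour methods of Helmuth et al. (2020), and the critical mixing bounds of Lubetzky and Sly (2012) and Gheissari and Lubetzky (2018). We know of no earlier general criterion for lattice models that gives polynomial cost in all three regimes.

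Several of our ingredients come from earlier work:

- Redrawing a window is the block sampling of Doucet et al. (2006).
- Backward kernels appear in Del Moral et al. (2006), and recursively nested reverse procedures in Lew et al. (2022).
- Dismantling and rebuilding resembles the tempered transitions of Neal (1996).
- Deciding acceptance before redrawing a block is used by Feng et al. (2022), and Bernoulli factories within recursive exact samplers by Anand et al. (2023).
- The cancellation in our cost bound is the one behind the one-hit kernel (Lee and Łatuszyński, 2014).
- Losing a constant factor per scale is the strategy of Lubetzky and Sly (2012).
- Brandão and Kastoryano (2019) prepare thermal states by filling holes, assuming decay of correlations in submodels.

What is new is Theorem 3, and the resulting recursion under a one-sided bound of arbitrary size.

## 6 Examples

We take $\kappa=1$. In the pairwise models below, each edge factor is assigned to one cell of $\Lambda$ containing the edge, and the cell factors are rescaled to have supremum one. Let $\beta_c=\frac12\log(1+\sqrt2)$.

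**Proposition 6.** In each of the following cases, (A1) holds with $K_r$ bounded uniformly in $r$ and $L$.

(a) *Weak interactions.* The dimension $D$ and the $\lambda_v$ are arbitrary, and $\log b\le6^{-D}/2$. Here $\prod_rK_r$ is bounded in terms of $D$.

(b) *Group synchronisation.* Let $D=2$, and let $\lambda_v$ be Haar measure on a compact metrisable group. Each edge $e=vv'$ has a factor $w_e(x_v^{-1}x_{v'})$, where for a fixed $q\in[1,4]$,
$$1\le w_e\le1+\sqrt q,\qquad\int w_e\le1+1/\sqrt q.$$
The bound depends only on $q$.

(c) *Hidden Ising model.* Let $D=2$ and $x_v=\pm1$, with edge factors $e^{\beta x_vx_{v'}}$ and $0\le\beta\le\beta_c$. The $\lambda_v$ are arbitrary with full support. The bound is an absolute constant.

(d) *Phase coexistence.* The model is as in (c), but with $\beta\ge\beta_c$ and uniform $\lambda_v$. The bound depends only on $\beta$.

*Proof.* See Appendix A.4.

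Case (b) contains the posterior for synchronisation over $\mathbb Z_q$, $q\in\{2,3,4\}$, on a grid (Abbe et al., 2018). There $w_e(g)=\exp(J\mathbf 1\{g=y_e\})$, the observations $y_e$ are arbitrary, and $J$ may be as large as the critical value $\log(1+\sqrt q)$. These models are frustrated and not monotone. For critical $q=4$, even without frustration, the bound of Gheissari and Lubetzky (2018) is quasi-polynomial.

Case (c) is the posterior of a possibly critical Ising field given arbitrary site-wise observations. We have found no earlier polynomial-time sampler covering (b) or (c).

Case (d) has efficient special-purpose algorithms. We include it to show that (A1) allows long-range order. For $\beta>\beta_c$, the Gibbs sampler needs time $e^{\Omega(L)}$ on this model (Cesi et al., 1996).

## 7 Conclusions

Nesting over length scales gives polynomial-cost inference whenever adding a block of factors can raise the probability of distant events by only a bounded factor. A single algorithm covers weakly dependent, critical and multimodal examples. Two questions remain open: whether the supremum in (A1) can be replaced by a bound for typical boundary values at polynomial cost, and whether the constants can be made practical.

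## Appendix A

### A.1 Moves: Proofs of Lemma 2 and Theorem 3

Integrating (2) gives, for any move,

$$\bar\pi_AF=p\,\bar\pi_{A'},\qquad(\bar\pi_{A'}B)(dx)=p^{-1}F1(x)\,\bar\pi_A(dx),\tag{3}$$

where $F1(x)$ is the probability of accepting $x$. In particular, the output laws are absolutely continuous with respect to $\lambda$, so null sets of inputs can be ignored.

**Proof of Lemma 2.** It suffices to treat two moves, from $A$ to $A'$ and from $A'$ to $A''$. Applying (2) twice gives

$$c_1c_2\,\pi_A(dx)F_1(x,dx')F_2(x',dx'')=\pi_{A''}(dx'')B_2(x'',dx')B_1(x',dx).$$

Integrating over $x'$ gives (2) for the chain. By (3),

$$t_F=t_{F,1}+p_1t_{F,2},\qquad t_B\le t_{B,2}+t_{B,1}/p_2.$$

Hence $t_F+p_1p_2t_B\le T_1+T_2$. ∎

**Proof of Theorem 3.** Write $A'=A\cup Q$, $h=h_{A,Q}$ and $h^*=h^*_{A,Q}$. Let $\mathsf{PR}$ be the chain of $\mathsf P$ and $\mathsf R$, and put

$$g=F_{\mathsf P}1,\qquad g'=F_{\mathsf{PR}}1\le g.$$

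Since $\mathsf P$ begins with the refresh, both functions depend only on the variables outside $H^\circ$.

By (3), the state $z$ has density $g/p_{\mathsf P}$ with respect to $\bar\pi_{A_0}$ in $\mathsf{Forward}$, and density $g'/(p_{\mathsf P}p_{\mathsf R})$ in $\mathsf{Backward}$. In both cases $g(z)>0$ almost surely. Given $z$:

- $\mathsf{Rebuild}(z)$ has law $F_{\mathsf P}(z,\cdot)/g(z)$;
- $\mathsf{Trial}(z)$ accepts with probability $\theta(z)=g'(z)/g(z)$;
- an accepted trial has law $F_{\mathsf{PR}}(z,\cdot)/g'(z)$.

*Step 1: the factory is applicable.* We claim that

$$c_{\mathsf R}\,g'\le h^*g\quad\text{almost everywhere}.\tag{4}$$

Let $f\ge0$ be a bounded function of the variables outside $H^\circ$. The routine $\mathsf{P.Backward}$ first runs the moves supported outside $W^\circ$. Let $B_{\rm out}$ be their combined kernel, and set $\tilde f=B_{\rm out}f$. Neither these moves nor $f$ read any variable in $W^\circ$. Thus $\tilde f$ depends only on the variables outside $W^\circ$.

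The rest of $\mathsf{P.Backward}$ halts almost surely and writes only in $H^\circ$, so $B_{\mathsf P}f=\tilde f$ almost everywhere. Similarly, $\mathsf{R.Backward}$ writes only in $W^\circ$, so $B_{\mathsf R}\tilde f=\tilde f$ almost everywhere. Applying (2) to $\mathsf P$ and to $\mathsf{PR}$ gives

$$c_{\mathsf P}\,\pi_{A_0}(gf)=\pi_A(\tilde f),$$

$$c_{\mathsf P}c_{\mathsf R}\,\pi_{A_0}(g'f)=\pi_{A'}(\tilde f)=\pi_A(\psi_Q\tilde f)=\pi_A(h\tilde f)\le h^*\pi_A(\tilde f).$$

Since $f$ is an arbitrary nonnegative bounded function of the variables on which $g$ and $g'$ depend, (4) follows. Consequently,

$$\alpha\theta\le h^*/c\le e^{-\varepsilon}\le1-\varepsilon/2,$$

and the factory can be run with $\gamma=\varepsilon/2$.

*Step 2: balance.* Using (2) for $\mathsf P$, and $c\alpha=c_{\mathsf R}$, we get

$$\begin{aligned}
c\,\pi_A(dx)F(x,dx')&=c\,c_{\mathsf P}\int\pi_{A_0}(dz)\,F_{\mathsf P}(z,dx)\,\alpha\theta(z)\,\frac{F_{\mathsf{PR}}(z,dx')}{g'(z)}\\
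&=c_{\mathsf P}c_{\mathsf R}\int\pi_{A_0}(dz)\,F_{\mathsf{PR}}(z,dx')\,\frac{F_{\mathsf P}(z,dx)}{g(z)},
\end{aligned}$$

where both integrals are over $\{g'>0\}$. By (2) for $\mathsf{PR}$, the last expression equals $\pi_{A'}(dx')B(x',dx)$.

*Step 3: cost.* Let $\Sigma=T_{\mathsf P}+T_{\mathsf R}$, so that $T_{\mathsf{PR}}\le\Sigma$. Let $\tau(z)$ be the expected cost of $\mathsf{PR.Forward}(z)$. Then $\bar\pi_{A_0}(\tau)=t_{F,\mathsf{PR}}\le\Sigma$.

A trial consists of independent runs of $\mathsf{PR.Forward}(z)$, up to the first that survives $\mathsf P$. By Wald's identity, its expected cost is $\tau(z)/g(z)$.

Since $c\ge h^*\ge Z_{A'}/Z_A=c_{\mathsf R}p_{\mathsf R}$, we have $\alpha\le1/p_{\mathsf R}$. Given $z$, the factory therefore uses at most $19/(\varepsilon p_{\mathsf R})$ trials on average. The last step of $\mathsf{Forward}$ is reached with probability $\alpha\theta$, and then uses $1/\theta$ trials on average. It thus adds at most $\alpha$ trials. A second use of Wald's identity gives

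$$t_F\le t_{B,\mathsf P}+\frac{20}{\varepsilon p_{\mathsf R}}\int_{g>0}\frac{g}{p_{\mathsf P}}\,\frac{\tau}{g}\,d\bar\pi_{A_0}\le\frac{21\,\Sigma}{\varepsilon p_{\mathsf P}p_{\mathsf R}}.$$

A rebuild costs no more than a trial, and $g'\le g$. Hence

$$t_B\le t_{B,\mathsf{PR}}+\int_{g>0}\frac{g'}{p_{\mathsf P}p_{\mathsf R}}\,\frac\tau g\,d\bar\pi_{A_0}\le\frac{T_{\mathsf{PR}}}{p_{\mathsf P}p_{\mathsf R}}.$$

Adding these bounds proves the cost estimate. The statement about supports is immediate. ∎

### A.2 The Recursion: Proof of Theorem 4

*Step 1: geometry.* We show by induction that a level-$k$ move is supported in $Q^{+(\kappa+2)r_k}$, and that its chains $\mathsf P$ and $\mathsf R$ have the form required in Section 3.2. Level zero is clear.

At a higher level, the move that adds an $s$-block $S\subset H$ is supported in $S^{+(\kappa+2)s}$. This cube has side $(2\kappa+5)s\le r$.

- If the cube is not contained in $H^\circ$, it meets $\partial H$. It then misses $W^\circ$, whose points are at sup-norm distance more than $r$ from $\partial H$. So $\mathsf P$ has the required form.
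- If $S\subset Q$, the cube lies in $W^\circ$, because $(\kappa+2)s<r$. So $\mathsf R$ is supported in $W^\circ$.
- Every such cube lies in $H^{+r}=Q^{+(\kappa+2)r}$.

This completes the induction. The cube $H$ contains at most $n$ of the $s$-blocks. Thus $\mathsf P$ and $\mathsf R$ together contain at most $n$ lower-level moves, and so does the pilot chain.

*Step 2: acceptance rates.* Call a move of level $k\ge1$ *tuned* if all the moves constructed for it are tuned and

$$e^\varepsilon h^*_{A,Q}\le c\le e^{3\varepsilon}K_{r_k}h^*_{A,Q}.\tag{5}$$

Level-zero moves are tuned by convention. They satisfy (2) directly and have $p\ge1/K_1$. By Theorem 3 and induction, every tuned move satisfies Definition 1. By (A1) and (5), its acceptance rate is at least $e^{-3\varepsilon}K_{r_k}^{-2}$. Since $n\varepsilon=1$, a chain of at most $n$ tuned level-$k$ moves has

$$p\ge e^{-3}K_{r_k}^{-2n}.\tag{6}$$

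*Step 3: costs.* Let the constant $U_0\ge1$ bound the cost of a level-zero move, and define

$$U_k=C_1n^2K_{r_{k-1}}^{2n}U_{k-1},$$

where $C_1\ge4$ will depend only on $D$ and $\kappa$. Since $n\ge\rho^D$, we have $U_k\ge r_k^D$.

Suppose that tuned level-$(k-1)$ moves cost at most $U_{k-1}$. The refresh at level $k$, including copying, costs $O(r_k^D)=O(nU_{k-1})$. Hence $T_{\mathsf P}+T_{\mathsf R}=O(nU_{k-1})$, with implied constants depending only on $D$ and $\kappa$. For a suitable $C_1$, Theorem 3 and (6) now show that tuned level-$k$ moves cost at most $U_k$.

Because $C_1$ does not depend on $\rho$, we may choose $\rho$ so large that

$$C_1n^2=C_1(2\kappa+3)^{2D}\rho^{2D}\le\rho^{(2+\eta)D}.$$

Then

$$U_m\le U_0V^{2+\eta}\prod_{k<m}K_{r_k}^{2n}.\tag{7}$$

From here on, implied constants may also depend on $\rho$.

*Step 4: the pilot phase.* Consider one call of the constructor, conditionally on all previously completed moves being tuned. The pair $(A\cap W,Q)$ is an $r$-step with the same function $h$ as $(A,Q)$. The ratio $\zeta=Z_{(A\cap W)\cup Q}/Z_{A\cap W}$ therefore satisfies

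$$\zeta\le h^*_{A,Q}\le K_r\zeta.$$

The counts $N_1$ and $N_2$ are binomial, and $c'\,\mathbb EN_2/\mathbb EN_1=\zeta$. By (6), their means are at least $Me^{-3}K_s^{-2n}$. By Chernoff's bound, both lie within relative error $\varepsilon/4$ of their means, except with probability

$$4\exp\big(-\varepsilon^2Me^{-3}K_s^{-2n}/48\big)\le\delta'.$$

On that event, $c'N_2/N_1\in[e^{-\varepsilon}\zeta,e^\varepsilon\zeta]$, which implies (5).

The top chain has at most $\rho^D\le n$ moves, and each constructor calls at most $2n$ others. So there are at most $n(2n)^{m-k}$ calls at level $k$, and at most $(2n)^{m+1}$ in all. The event $\mathcal G$ that all moves are tuned thus has probability at least $1-\delta/3$.

As long as all earlier moves are tuned, a level-$k$ call has expected cost $O(U_k\log(V/\delta))$, excluding its recursive constructor calls. Since $U_k\ge4nU_{k-1}$, summing over levels gives

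$$\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal G}]\le\mathcal B:=C_2U_m\log(V/\delta)$$

for a constant $C_2$. Set the time limit of an attempt to $3\mathcal B$. By Markov's inequality, an attempt finishes with probability at least $1-\delta/3-1/3\ge1/2$. The expected total cost is therefore at most $6\mathcal B$. The first attempt to finish is untuned with probability at most $2\delta/3$.

*Step 5: the outputs.* Suppose that the top chain is tuned, with constant $c$ and acceptance rate $p$. By (3), its accepted output on an input from $\lambda$ has law $\bar\pi$.

Since $Z_\emptyset=1$, we have $cp=Z$. So $\mathsf{GetZ}$ is unbiased. With $N=\lceil e^3K_{r_m}^{2n}\rceil$ runs, its relative variance is at most $1/(Np)\le1$, by (6).

Both methods have expected cost $O\big((V+nU_m)K_{r_m}^{2n}\big)$. Together with (7), this proves the theorem. ∎

### A.3 Sharpness: Proof of Proposition 5

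(a) Let $f\ge0$ depend only on the variables outside $W^\circ$. The move does not change these variables, so

$$\pi_A(h_{A,Q}f)=\pi_{A\cup Q}(f)=c\,\pi_A(Ff)\le c\,\pi_A(f).$$

Hence $h^*_{A,Q}\le c=p^{-1}Z_{A\cup Q}/Z_A$.

(b) This is a standard two-point argument. Let each $\lambda_v$ be uniform on $[0,1]$, and let $\psi_u$ depend only on the variable at the lowest corner of $u$. Every submodel is then a product measure, so $K_r=1$ for $r\ge2$.

Divide $[0,1]$ into $J$ equal intervals. Independently for each cell and interval, let the factor equal $1$ with probability $\xi$, and $1/2$ otherwise. As $J\to\infty$, we have $Z\to((1+\xi)/2)^V$ in probability.

For $\xi=1/2$ and $\xi=1/2+3/V$, these limits have ratio $(1+2/V)^V$, which exceeds $4$ for large $V$. The algorithm therefore distinguishes the two cases with constant advantage. Each evaluation reveals at most one new Bernoulli variable, and so adds $O(V^{-2})$ to the relative entropy between the two laws of the transcript. Pinsker's inequality completes the proof. ∎

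### A.4 The Examples: Proof of Proposition 6

Fix an $r$-step $(A,Q)$ with $r\ge2$. Let $a$ denote the values at the vertices of $Q$, and $y$ the values on $\partial W$. Let $Z(a,y)$ be the integral of $\psi_{A\cap W}$ over the other variables in $W$. Then

$$h(y)=\frac{\int\psi_Q(a)Z(a,y)\,\lambda(da)}{\int Z(a,y)\,\lambda(da)}.$$

Define the logarithmic cross-ratio

$$\Delta(a,a';y,y')=\log\frac{Z(a,y)Z(a',y')}{Z(a,y')Z(a',y)}.$$

Suppose that $\Delta\le\Delta_0$ everywhere. Multiply the inequality $Z(a,y)Z(a',y')\le e^{\Delta_0}Z(a,y')Z(a',y)$ by $\psi_Q(a)$, and integrate over $a$ and $a'$. This gives $h(y)\le e^{\Delta_0}h(y')$. Averaging over $y'$ yields (A1) with $K_r=e^{\Delta_0}$. We use this in cases (a)–(c).

**Case (a).** Every single-site conditional distribution of a submodel has density at least $b^{-2^D}$ with respect to $\lambda_v$. Any two at the same site therefore differ by at most $2^D\log b$ in total variation. A vertex has fewer than $3^D$ neighbours, so Dobrushin's coefficient is at most $1/2$.

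If $a$ and $a'$ differ at one vertex, then $Z(a',y)/Z(a,y)$ is the conditional expectation, given $(a,y)$, of a function of that vertex's neighbours. This function takes values in $[b^{-2^D},b^{2^D}]$. By Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20), changing $y$ changes the expectation by $O(2^{-r})$.

Changing the vertices of $Q$ one at a time gives $\Delta=O(r^D2^{-r})$, which is summable in $r$.

**Facts used in the planar cases.** We use the FKG inequality, Holley's criterion, comparison of boundary conditions and the Edwards–Sokal coupling for random-cluster measures (Grimmett, 2006). We also use three published results.

- **(F1)** Let $\phi$ be the critical random-cluster measure with $q\in[1,4]$ on all edges of the annulus $W\setminus Q^\circ$, with its whole boundary wired. The probability of an open path from $Q$ to $\partial W$ is at most some $\vartheta(q)<1$, uniformly in $r$. This follows by duality from Duminil-Copin et al. (2017, Theorems 3 and 4, Proposition 2).
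- **(F2)** For the critical measure with $q=2$, a rectangle of bounded aspect ratio is crossed in either given direction with probability bounded below, under any boundary condition (Duminil-Copin et al., 2011).
- **(F3)** In a finite ferromagnetic Ising model with arbitrary external fields, the difference between the means of a spin under plus and minus boundary values is at most its value with zero fields (Ding et al., 2023, Theorem 1.1).

**Case (b).** We adapt the comparison argument of Newman (1994). For any probability measure $\nu$ on the values $a$, let $\nu_y(da)\propto Z(a,y)\nu(da)$. We claim that

$$\|\nu_y-\nu_{y'}\|_{\rm TV}\le\vartheta.\tag{8}$$

Expand each edge factor of $A\cap W$ as $1+(w_e-1)$, and call an edge open if the second term is chosen. This defines a joint law of the variables and a set $\omega$ of open edges, with $\nu$ as the reference law of $a$. Given the other edges, the odds that $e$ is open equal the mean of $w_e-1$ when $e$ is closed. They are at most $\sqrt q$.

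Suppose that the endpoints of $e$ lie in different clusters, one of which avoids $Q\cup\partial W$. Multiplying that cluster on the left by an independent Haar element preserves the law. The odds then equal $\int(w_e-1)\le1/\sqrt q$.

The corresponding odds under $\phi$ are $\sqrt q$ if the endpoints are connected, possibly through the wiring, and $1/\sqrt q$ otherwise. By Holley's criterion, $\omega$ is dominated by $\bar\omega\sim\phi$. This remains true after conditioning on edges on which $\omega\le\bar\omega$.

Now generate $\omega$ for $y$, $\omega'$ for $y'$, and $\bar\omega$, edge by edge with common uniform variables. At each stage, reveal an edge incident to the set of vertices already joined to $\partial W$ in $\bar\omega$. This keeps $\omega,\omega'\le\bar\omega$.

By (F1), with probability at least $1-\vartheta$ the exploration ends without reaching $Q$. All edges leaving the explored set are then closed in both $\omega$ and $\omega'$. The remaining variables, including $a$, have the same conditional law for $y$ and for $y'$. This proves (8).

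The last step is a calculation familiar from Birkhoff (1957). Given $a,a',y,y'$, choose $\nu$ on $\{a,a'\}$ so that the log-odds of $a$ under $\nu_y$ and $\nu_{y'}$ are $\Delta/2$ and $-\Delta/2$. Then (8) reads $\tanh(|\Delta|/4)\le\vartheta$, which bounds $\Delta$.

**Case (c).** Let $\Delta_+=\Delta(+,-;+,-)$, where $+$ and $-$ denote constant configurations. Marginals of log-supermodular functions are log-supermodular (Karlin and Rinott, 1980). Hence $\log Z(a,y)$ has increasing differences, and

$$0\le\Delta(a,-;y,-)\le\Delta_+.$$

A general $\Delta(a,a';y,y')$ is a sum of two such terms minus two others, so it is at most $2\Delta_+$.

Contract the vertices of $Q$ to one spin. Choose its field so that its means under $y=+$ and $y=-$ are $\pm\tanh(\Delta_+/4)$. By (F3), $\tanh(\Delta_+/4)$ is at most the mean of that spin under $y=+$ with zero fields. By the Edwards–Sokal coupling, this mean is the probability that $Q$ is joined to $\partial W$ under a random-cluster measure dominated by $\phi$. It is at most $\vartheta(2)$, by (F1).

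**Case (d).** Here we use the one-sidedness of (A1). We may assume $r\ge4$, since $K_2=b^4$ is always valid. Rescale the edge factors to

$$1+(e^{2\beta}-1)\mathbf 1\{x_v=x_{v'}\},$$

which does not affect (A1).

Let $\phi'$ be the free random-cluster measure of the submodel $A\cup Q$. Let $\phi^{\rm w}$ be that of $(A\cap W)\cup Q$ with $\partial W$ wired. Let $\mathcal E$ be the event that all edges assigned to cells of $Q$ are closed. Let $\mathcal C_y$ be the event that no open path joins vertices of $\partial W$ with different values of $y$. Both events are decreasing, so the FKG inequality gives

$$\frac{Z_{A\cup Q}}{Z_A}=\frac1{\phi'(\mathcal E)},\qquad h(y)=\frac1{\phi^{\rm w}(\mathcal E\mid\mathcal C_y)}\le\frac1{\phi^{\rm w}(\mathcal E)}.$$

It remains to bound $\phi'(\mathcal E)/\phi^{\rm w}(\mathcal E)$.

Order the eight squares of side $r$ around $Q$ cyclically. Those in $A$ form at most four maximal runs. Let $\mathcal O$ be the event that each run contains an open path joining its two end sides and avoiding $Q\cup\partial W$. If all eight squares are in $A$, require instead such a circuit around $Q$.

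We first show that $\phi'(\mathcal O\mid\mathcal E)\ge c_0$ for an absolute constant $c_0>0$. Given $\mathcal E$, the measure is that of the submodel $A$. In each of the two rows and two columns of the ring, take the maximal rectangles formed by squares of $A$, and shrink them by one unit on every side. There are at most eight such rectangles, and all their edges belong to the submodel. By (F2), monotonicity in $\beta$ and FKG, they are all crossed along their row or column with probability bounded below. The crossings meet in the corner squares. At most eight further edges extend them to the end sides, and each of these is open with conditional probability bounded below.

On $\mathcal O$, condition on the outermost such path in each run, or on the outermost circuit, and on all edges beyond them. This reveals nothing about the inner edges, which include those of $Q$. By planarity, the inner edges meet the rest of the graph only at vertices of these paths. Their boundary condition therefore has at most four wired classes.

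Wiring these classes together changes probabilities by a factor of at most $2^3$. The fully wired measure dominates the marginal of $\phi^{\rm w}$ on the inner edges. Since $\mathcal E$ is decreasing,

$$c_0\,\phi'(\mathcal E)\le\phi'(\mathcal E\cap\mathcal O)\le8\,\phi^{\rm w}(\mathcal E).$$

Thus (A1) holds with $K_r=8/c_0$. ∎

## References

Abbe, E., Massoulié, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. *Math. Stat. Learn.* 1.

Anand, K., Göbel, A., Pappik, M. and Perkins, W. (2023). Perfect sampling for hard spheres from strong spatial mixing. *APPROX/RANDOM*.

Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* 51.

Anand, K. and Jerrum, M. (2026). Perfect sampling of $q$-spin systems on $\mathbb Z^2$ via weak spatial mixing. *Ann. Inst. Henri Poincaré D* 13.

Beskos, A., Crisan, D., Jasra, A., Kamatani, K. and Zhou, Y. (2017). A stable particle filter for a class of high-dimensional state-space models. *Adv. Appl. Probab.* 49.

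Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.

Brandão, F. and Kastoryano, M. (2019). Finite correlation length implies efficient preparation of quantum thermal states. *Comm. Math. Phys.* 365.

Cesi, F., Guadagni, G., Martinelli, F. and Schonmann, R. (1996). On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point. *J. Stat. Phys.* 85.

Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68.

Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* 186.

Doucet, A., Briers, M. and Sénécal, S. (2006). Efficient block sampling strategies for sequential Monte Carlo methods. *J. Comput. Graph. Statist.* 15.

Duminil-Copin, H., Hongler, C. and Nolin, P. (2011). Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. *Comm. Pure Appl. Math.* 64.

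Duminil-Copin, H., Sidoravicius, V. and Tassion, V. (2017). Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$. *Comm. Math. Phys.* 349.

Feng, W., Guo, H. and Yin, Y. (2022). Perfect sampling from spatial mixing. *Random Structures Algorithms* 61.

Georgii, H.-O. (2011). *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter.

Gheissari, R. and Lubetzky, E. (2018). Mixing times of critical two-dimensional Potts models. *Comm. Pure Appl. Math.* 71.

Grimmett, G. (2006). *The Random-Cluster Model*. Springer.

Helmuth, T., Perkins, W. and Regts, G. (2020). Algorithmic Pirogov–Sinai theory. *Probab. Theory Related Fields* 176.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22.

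Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.

Lee, A. and Łatuszyński, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. *Biometrika* 101.

Lew, A., Cusumano-Towner, M. and Mansinghka, V. (2022). Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*.

Lindsten, F., Johansen, A., Naesseth, C., Kirkpatrick, B., Schön, T., Aston, J. and Bouchard-Côté, A. (2017). Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Statist.* 26.

Lubetzky, E. and Sly, A. (2012). Critical Ising on the square lattice mixes in polynomial time. *Comm. Math. Phys.* 313.

Naesseth, C., Lindsten, F. and Schön, T. (2015). Nested sequential Monte Carlo methods. *ICML*. arXiv:1502.02536.

Naesseth, C., Lindsten, F. and Schön, T. (2016). High-dimensional filtering using nested sequential Monte Carlo. arXiv:1612.09162.

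Neal, R. (1996). Sampling from multimodal distributions using tempered transitions. *Stat. Comput.* 6.

Newman, C. (1994). Disordered Ising systems and random cluster representations. In *Probability and Phase Transition*. Kluwer.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25.
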